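# Preconditioning versus shift invariance: the cost of solving shifted systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many matrix–vector products are needed for a family of positive definite shifted systems when a preconditioner is available. We assume exact arithmetic, take the worst case over all dimensions, and admit every randomized method. For a finite set of shifts and a tolerance tending to zero, the following strategy is optimal up to an absolute constant: precondition the smallest shifts one at a time, and give the others to the unpreconditioned multi-shift conjugate gradient method. If the matrix may be sufficiently ill-conditioned, then $s$ shifts asymptotically cost $s$ times as much as one. For small tolerances we also obtain matching upper and lower bounds for the whole regularization path, the inverse square root and, on sufficiently long spectral intervals, the exponential.

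## 1 Introduction

Let $\mathbf A$ be a real symmetric matrix of order $n$ with $\mathbf I\preceq\mathbf A\preceq K\mathbf I$, and let $\|\mathbf b\|=1$. We consider the systems
$$(\mathbf A+\tau\mathbf I)\mathbf x^\tau=\mathbf b,\qquad \tau\ge0. \tag{1.1}$$
They occur in Tikhonov regularization [7] and in the evaluation of matrix functions, such as the inverse square root in the overlap operator of QCD. Their Krylov subspaces do not depend on $\tau$, so a *multi-shift* conjugate gradient (CG) method solves all of them with the products needed for the hardest one [7, 11]. Van den Eshof and Sleijpen [6] asked whether this sharing can retain the accuracy of separate solves, and gave evidence that it can. Here we ask whether it can retain the speed of separate *preconditioned* solves.

Suppose that we know a positive definite matrix $\mathbf P$ with
$$\mathbf P\preceq\mathbf A\preceq\kappa\mathbf P. \tag{1.2}$$
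Then $\mathbf P+\tau\mathbf I$ is at least as good a preconditioner for (1.1), but the preconditioned Krylov subspaces depend on $\tau$. This obstacle is well known, e.g., [14, Section 3.4]. Responses include polynomial preconditioners [8, 11] and projections between the systems [20]. Alexandrou, Bacchio and Finkenrath [2] use a hybrid, with multigrid for the small shifts and multi-shift CG for the large ones. We will show that no method improves on such a splitting by more than a constant factor in the worst case.

We say that $(\mathbf A,\mathbf P,\mathbf b)$ as above has *class* $(\kappa,K)$. A *method* receives $\mathbf P$, $\mathbf b$ and all parameters, and learns about $\mathbf A$ only through products $\mathbf A\mathbf v$. The vectors $\mathbf v$ may be chosen adaptively and at random. All other (measurable) computations are free and exact. For every $n$ and every problem of the class, all requested vectors must have Euclidean error at most $\varepsilon$, jointly with probability at least $2/3$. The *cost* of a task is the smallest number of products with which a method achieves this.

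Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write
$$L\equiv\log(1/\varepsilon),\qquad q_\kappa\equiv\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Theorem 1.1.** *Let $N(\varepsilon)$ be the cost of solving (1.1) for the shifts $0\le\tau_1<\dots<\tau_s\le K$.*

*(a) If $\kappa,K\ge2$, then the lower and upper limits of $N(\varepsilon)/L$ as $\varepsilon\to0$ lie between $c\Phi$ and $C\Phi$, where*
$$\Phi\equiv\min_{0\le j\le s}\left(j\sqrt\kappa+\sqrt{\frac{K}{1+\tau_{j+1}}}\right),\qquad \tau_{s+1}\equiv\infty .$$

*(b) For $\kappa>1$ and $\vartheta>0$ there is a $K_*$, depending only on $\kappa$ and $\vartheta$, such that $K\ge K_*s^2(1+\tau_s)$ implies*
$$\frac{(1-\vartheta)s}{\log(1/q_\kappa)}\le\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}L\le\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}L\le\frac{s}{\log(1/q_\kappa)}.$$

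The last expression is the rate of $s$ independent preconditioned CG runs. The next theorem concerns matrix functions and the *regularization path*, that is, $\mathbf x^\tau$ for all $\tau\ge0$.

**Theorem 1.2.** *Let $\kappa,K\ge8$ and $\varepsilon\le\kappa^{-C}$, with $C$ a sufficiently large absolute constant.*

*(a) The regularization path and the single vector $\mathbf A^{-1/2}\mathbf b$ both have cost*
$$\asymp\ \sqrt\kappa\,L^2\,\min\left\{L,\ \log\left(1+\frac1L\sqrt{\frac K\kappa}\right)\right\}. \tag{1.3}$$

*(b) If also $K\ge L$, then the cost of $e^{-\mathbf A}\mathbf b$ is $\asymp\min\{\sqrt{KL},\ \sqrt\kappa\,L^2\}$.*

For $K\le\kappa L^2$, (1.3) is of order $\sqrt K L$, so the preconditioner does not improve the order at all. For $(\kappa L^2)^2\le K\le1/\varepsilon$ it is of order $\sqrt\kappa\,L^2\log K$. In that range it is optimal in order to take a rational approximation and run preconditioned CG separately for each pole.

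The upper bounds combine known techniques. Bounds with a factor $L^2$ were obtained for the preconditioned regularization path by Wang and Pilanci [22]. Rational approximations with preconditioned inner solves are used for the inverse square root in [10] and for the exponential in [5].

The contribution of this paper is the lower bounds. For one system, the order $\sqrt\kappa L$ is classical for deterministic methods [12]. Dereziński, Epperly and Meyer [4, Theorem 1.3] proved it for randomized methods; see also Shamir [18]. Those results leave open that all the tasks above might cost only $O(\sqrt\kappa L)$ products.

Section 2 gives the upper bounds, and Section 3 constructs the difficult problems. As in [6], we then separate a Lanczos part from a solution part. Section 4 shows that *every* method generates a Lanczos-type relation on these problems. Section 5 bounds the length of this relation from below by means of a determinant and proves Theorem 1.1. Section 6 proves Theorem 1.2.

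## 2 Conjugate gradient methods and upper bounds

After $k$ steps, preconditioned CG has reduced the energy norm of the error by a factor $2q_\kappa^k$ or better. Since $\mathbf A+\tau\mathbf I\succeq\mathbf I$, the Euclidean error is then at most $2q_\kappa^k$. One shift therefore costs $O(\sqrt\kappa L)$ products. Without preconditioner, one Krylov subspace of dimension
$$O\left(L\sqrt{1+K/(1+\tau_*)}\right) \tag{2.1}$$
serves all $\tau\ge\tau_*$. Treating the $j$ smallest shifts separately gives the upper bounds in Theorem 1.1.

Next consider an interval $a\le1+\tau\le2a$ with $a\ge1$. The function $\mathbf x^\tau$ is analytic and bounded by $2$ for $\operatorname{Re}(1+\tau)\ge a/2$. Interpolation in $O(L)$ Chebyshev points, with values accurate to $\varepsilon^2$, thus gives error at most $\varepsilon$ [21, Chapters 8 and 15]. Such an interval costs $O(\sqrt\kappa L^2)$ products.

Put $r\equiv\sqrt{K/\kappa}/L$. If $r\le2$, then (2.1) with $\tau_*=0$ gives the path at cost (1.3). If $r>2$, cover $0\le\tau\le\tau_*\equiv\min\{r^2,1/\varepsilon\}$ by $O(\log\tau_*)$ intervals of the above kind. For the remaining shifts, either $\|\mathbf x^\tau\|\le\varepsilon$ or (2.1) is $O(\sqrt\kappa L^2)$. This again gives (1.3). The same bound follows for
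$$\mathbf A^{-1/2}\mathbf b=\frac1\pi\int_0^\infty\tau^{-1/2}\mathbf x^\tau\,d\tau \tag{2.2}$$
by truncating at $\tau=4\varepsilon^{-2}$ and computing the path to accuracy $\varepsilon^2/4$.

We will use the following *continuation argument* several times. Suppose that an analytic vector function $\mathbf g_{\mathbf A}(z)$, depending continuously on $\mathbf A$, is known within $\epsilon$ on a real segment. At no cost, a method can select a rational symmetric $\mathbf A'\succeq\mathbf I$ that fits these data within $2\epsilon$. Suppose that $\|\mathbf g_{\mathbf A}-\mathbf g_{\mathbf A'}\|\le\Lambda$, with $\Lambda\ge1$, on a disc, half-plane or sector containing the segment. The two-constants theorem [15, Section 4.3] then gives
$$\|\mathbf g_{\mathbf A}-\mathbf g_{\mathbf A'}\|\le(3\epsilon)^{\gamma}\Lambda \tag{2.3}$$
on any compact subset. The exponent $\gamma>0$ depends only on the three sets and is invariant under their common scaling.

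For $K\ge L$, a polynomial of degree $O(\sqrt{KL})$ approximates $e^{-x}$ within $\varepsilon$ on $[0,K]$ [16]. Moreover, some polynomial of degree $d$ in $d/(x+d)$ approximates it within $Cd2^{-d}$ on $[0,\infty)$ [17, 16]. This polynomial is bounded on $[0,1]$, so its coefficients are at most $C^d$.

Choose $d\asymp L$ so that the latter error is at most $\varepsilon/4$. Compute the path for $d\le1+\tau\le2d$ to accuracy $\varepsilon^{C'}$, and select $\mathbf A'$ as above. By (2.3) in the half-plane $\operatorname{Re}(1+\tau)>d/4$, the two paths differ by at most $C\varepsilon^{cC'}$ for $|\tau-d|\le d/2$. Cauchy's estimates show that $d^j(\mathbf A+d\mathbf I)^{-j}\mathbf b$ and its counterpart for $\mathbf A'$ differ by at most $Cd2^j\varepsilon^{cC'}$. For a large absolute $C'$ it follows that $\|e^{-\mathbf A'}\mathbf b-e^{-\mathbf A}\mathbf b\|\le\varepsilon$. This takes $O(\sqrt\kappa L^2)$ products and completes the upper bounds.

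## 3 A family of difficult shifted systems

Let $T\ge1$ and $0<\Delta\le1$, and consider shifts with
$$\tau_1\ge0,\qquad 1+\tau_{i+1}\ge(1+\Delta)(1+\tau_i),\qquad 1+\tau_s\le T. \tag{3.1}$$
All our lower bounds follow from the next statement, whose proof is completed in Section 5.

**Proposition 3.1.** *Let $0<q<1$, $h\equiv1-q$, $0<\delta\le1/4$ and*
$$\kappa_0\equiv\frac{1+\delta^2}{1-4\delta^2}\left(\frac{1+q}{1-q}\right)^2,\qquad K_0\equiv\frac{5s^2T}{(\delta qh)^2}.$$
*If a method for the class $(\kappa_0,K_0)$ solves the systems with shifts (3.1) using $N$ products, then*
$$(1+C\delta)\,N\log\frac1q\ \ge\ s\left(L-C\log K_0-\frac C{q\Delta}\right). \tag{3.2}$$

We start with an interpolation lemma. The range $s^2$ of its poles is the origin of the factor $s^2$ in $K_0$.

**Lemma 3.2.** *Let $k=s+1$. There are $p_1,\dots,p_k\in[1,8s^2]$ and positive weights $\nu_1,\dots,\nu_k$ of sum one with the following property. For any $z_1,\dots,z_s\in[0,1]$ and $d\in\{0,1,2\}$, some $w\in\mathbb R^k$ satisfies*
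$$\sum_{j=1}^k\frac{w_j}{1+z_i/p_j}=z_i^d\quad(1\le i\le s),\qquad |w|\equiv\max_j\frac{|w_j|}{\nu_j}\le8(72s^2)^d .$$

*Proof.* Let $\theta_1,\dots,\theta_k$ be the extreme points of the Chebyshev polynomial of degree $s$ for $[k^{-2},1]$, with Lagrange polynomials $\ell_j$. The signs of $\ell_j(0)$ alternate. Hence $\sum_j|\ell_j(0)|$ is the modulus of this Chebyshev polynomial at zero, which is $\cosh(s\log(1+2/s))<4$. Take $\nu_j$ proportional to $|\ell_j(0)|$ and $p_j=2/\theta_j-1$.

For $d=0$, put $z_k=1$ and define $w$ by the partial fraction expansion
$$1-\frac{\prod_{i=1}^k(z-z_i)}{\prod_{j=1}^k(z+p_j)}=\sum_j\frac{w_j}{1+z/p_j}.$$
Then
$$|w_j|\le\frac{p_j+1}{p_j}\prod_{l\ne j}\frac{p_j+1}{|p_l-p_j|}\le2|\ell_j(0)|\le8\nu_j .$$
If $w'$ represents the values $z_i^d$, then the vector with entries $(\sum_lp_lw'_l)w_j-p_jw'_j$ represents $z_i^{d+1}$. Its norm is at most $72s^2|w'|$. ∎

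Put $\zeta\equiv1-q^2\in[h,2h]$ and $\eta\equiv\delta^2h^3$. With $1\le j\le k$ in the second line, define
$$\begin{aligned}
\mu_0&=1-\eta,& a_0&=1+q^2,& m_0&=5/K_0,\\
\mu_j&=\eta\nu_j,& a_j&=1,& m_j&=qh/(2Tp_j).
\end{aligned}$$
For $0\le\tau\le T$ we need a solution $\lambda=\lambda(\tau)$ of
$$\lambda=\sum_{j=0}^k\lambda_j,\qquad\lambda_j\equiv\frac{q\mu_j}{a_j+\tau m_j-q\lambda}. \tag{3.3}$$
This is Pastur's equation [13] for the random matrix introduced below. We derive the properties that we use directly.

Let $\lambda_*=1-h/2$. The identity $\lambda(a_0-q\lambda)-q=(\lambda-q)(1-q\lambda)$ gives $q/(a_0-q\lambda_*)\le\lambda_*-h^2/2$. At $\lambda_*$, the terms with $j\ge1$ in (3.3) add up to at most $\eta/h\le h^2/2$. Fixed point iteration from zero therefore increases to a solution $\lambda\le\lambda_*$, and
$$\sum_{j=0}^k\lambda_j^2/\mu_j\le\lambda_*^2+\eta/h^2\le1-h/2. \tag{3.4}$$
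Each iterate is convex in $\tau$, since the reciprocal of a positive concave function is convex. Hence $\omega\equiv1-q\lambda$ is concave in $\tau$, and $\omega\ge h$.

With $\psi\equiv\sum_{j\ge1}\lambda_j$, the definition of $\lambda_0=\lambda-\psi$ can be rewritten as
$$(q-\lambda)\omega=q\eta-(q^2+\omega)\psi+\lambda_0m_0\tau. \tag{3.5}$$
The right-hand side is at most $h^2$. Thus $q-\lambda\le h$ and $\omega=\zeta+q(q-\lambda)\le3h$.

Put $\sigma\equiv\tau/\omega$, and write $\omega_i,\sigma_i$ for the values at $\tau_i$. Concavity gives $\tau_{i+1}\omega_i-\tau_i\omega_{i+1}\ge(\tau_{i+1}-\tau_i)\omega(0)$, and so $\sigma_{i+1}-\sigma_i\ge(\tau_{i+1}-\tau_i)/(9h)$. Consequently,
$$\rho_i\equiv\sigma_i+\frac1{qh}\le\frac{1+\tau_i}{qh},\qquad \rho_{i+1}\ge\left(1+\frac{q\Delta}9\right)\rho_i. \tag{3.6}$$
Lemma 3.2 with $z_i=qh\sigma_i/(2T)$ provides, after scaling, vectors $w^{(0)},w^{(1)},w^{(2)}$ such that
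$$\sum_{j=1}^k\frac{w_j^{(d)}}{1+\sigma_im_j}=(m_0\sigma_i)^d\quad(1\le i\le s),\qquad|w^{(d)}|\le C(\delta^2qh)^d. \tag{3.7}$$

We now define the matrices. From here on $n\to\infty$ with all other parameters fixed, and $o(1)$ denotes a term whose norm tends to zero in probability. Reserve the coordinate vectors $\mathbf e_1,\dots,\mathbf e_s$. Divide the other coordinates into blocks $j=0,\dots,k$ of size $(\mu_j+o(1))n$, with projectors $\boldsymbol\Pi_j$.

Let $\mathbf D$ and $\mathbf M$ be diagonal, with entries $a_j$ and $m_j$ on block $j$. At $\mathbf e_l$ their entries are $1$ and $m_l'\equiv(\sigma_l+2/(qh))^{-1}$, respectively. All diagonal entries of $\mathbf M$ lie in $[m_0,qh/2]$. Let $\mathbf G$ be a GOE matrix: it is symmetric, with independent centered Gaussian entries of variance $1/n$ above and $2/n$ on the diagonal. Set
$$\begin{gathered}
\mathbf H=\mathbf D-q\mathbf G,\qquad \mathbf A=\mathbf M^{-1/2}\mathbf H\mathbf M^{-1/2},\\
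\mathbf P=(1-4\delta^2)h^2\mathbf M^{-1},\qquad\mathbf b=s^{-1/2}(\mathbf e_1+\dots+\mathbf e_s).
\end{gathered} \tag{3.8}$$

**Lemma 3.3.** *With probability $1-o(1)$, problem (3.8) has class $(\kappa_0,K_0)$.*

*Proof.* We use a standard Gaussian comparison, cf. [3]. For two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Sudakov–Fernique, [1, Theorem 2.2.3]). On the unit sphere, the increment variances of $\mathbf u^{\mathrm T}\mathbf G\mathbf u$ are at most those of $2n^{-1/2}\mathbf g^{\mathrm T}\mathbf u$, where $\mathbf g$ is standard Gaussian.

Let $\mathbf D'=\mathbf D-\mathbf M+m_0\boldsymbol\Pi_0$ and $z=1-qh$. The diagonal of $\mathbf D'-z\mathbf I$ equals $q$ on block $0$ and is at least $qh/2$ elsewhere. Comparing and then completing the square, we find
$$\begin{aligned}
\mathbb E\,\lambda_{\max}(q\mathbf G-\mathbf D')&\le-z+\frac{q^2}n\operatorname{tr}(\mathbf D'-z\mathbf I)^{-1}\\
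&\le-z+q+2\eta/h+o(1)=-(1-2\delta^2)h^2+o(1).
\end{aligned}$$
By Gaussian concentration this eigenvalue is within $o(1)$ of its mean, and $\|\mathbf G\|=2+o(1)$ [3]. Since $m_0\le\delta^2h^2$, with probability $1-o(1)$ we have
$$\mathbf M+(1-4\delta^2)h^2\mathbf I\preceq\mathbf H\preceq(1+\delta^2)(1+q)^2\mathbf I\preceq K_0\mathbf M .$$
Multiplication by $\mathbf M^{-1/2}$ on both sides gives the claim. ∎

## 4 A Lanczos relation for arbitrary methods

Apply the method of Proposition 3.1 to (3.8), stopping it after $N$ products. Products with $\mathbf A$ and with $\mathbf G$ simulate each other. After orthogonalizing and, if necessary, adding products, we may assume that $\mathbf G$ is applied successively to the orthonormal columns of $\mathbf V=[\mathbf v_1,\dots,\mathbf v_N]$.

Let $\mathbf Q_t$ project onto the orthogonal complement of $\mathbf v_1,\dots,\mathbf v_t$. Put
$$\mathbf g_t\equiv\mathbf Q_t\mathbf G\mathbf v_t,\qquad\boldsymbol\Gamma\equiv[\mathbf g_1,\dots,\mathbf g_N].$$
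We use the conditioning property of the GOE that Simchowitz, El Alaoui and Recht [19] exploited for eigenvector computations. Given the random seed and the first $t-1$ products, the quantities $\mathbf v_t^{\mathrm T}\mathbf G\mathbf v_t$, $\mathbf g_t$ and $\mathbf Q_t\mathbf G\mathbf Q_t$ are independent. The first two are centered Gaussian with covariances $2/n$ and $\mathbf Q_t/n$. The third is distributed as $\mathbf Q_t\mathbf G'\mathbf Q_t$, with $\mathbf G'$ an independent GOE matrix. This follows by induction from orthogonal invariance.

In particular, $\mathbf g_t$ has inner product $o(1)$ with every bounded vector determined before the $t$-th product. Therefore
$$\boldsymbol\Gamma^{\mathrm T}\boldsymbol\Pi_j\boldsymbol\Gamma=\mu_jI+o(1),\qquad\boldsymbol\Gamma^{\mathrm T}\mathbf e_l=o(1),\qquad\boldsymbol\Gamma^{\mathrm T}\boldsymbol\Pi_j\mathbf V=W_j+o(1), \tag{4.1}$$
where the $N\times N$ matrices $W_j$ are *strictly upper triangular*.

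The columns of all the matrices $\mu_j^{-1/2}\boldsymbol\Pi_j\boldsymbol\Gamma$ together are orthonormal up to $o(1)$. After multiplying the $W_j$ by a common factor $1-o(1)$, we thus have
$$\sum_{j=0}^k\|W_ju\|^2/\mu_j\le\|u\|^2\qquad(u\in\mathbb R^N). \tag{4.2}$$
By Cauchy–Schwarz, $W\equiv\sum_jW_j$ and $W_0$ have norm at most one. For $t'<t$ we have $\mathbf v_{t'}^{\mathrm T}\mathbf G\mathbf v_t=\mathbf g_{t'}^{\mathrm T}\mathbf v_t$. This yields the *Lanczos-type relation*
$$\mathbf G\mathbf V=\mathbf VW+\boldsymbol\Gamma+o(1). \tag{4.3}$$

The vectors $\mathbf y_i\equiv\mathbf M^{-1/2}\mathbf x^{\tau_i}$ solve $(\mathbf H+\tau_i\mathbf M)\mathbf y_i=\mathbf M^{1/2}\mathbf b$. We show next that they lie close to the range of $\mathbf V$ with probability bounded away from zero.

Let $\mathbf Q=\mathbf Q_N$ and $\widetilde{\mathbf G}=\mathbf G+\mathbf Q(\mathbf G'-\mathbf G)\mathbf Q$. Jointly with the seed, $\widetilde{\mathbf G}$ has the same distribution as $\mathbf G$. It also leads to the same products and the same output. With probability at least $1/3-o(1)$, both problems are in the class and the output is correct for both. In that case $\|\mathbf y_i-\widetilde{\mathbf y}_i\|\le2\varepsilon/\sqrt{m_0}$, while
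$$q\,\mathbf Q(\mathbf G-\mathbf G')\mathbf Q\mathbf y_i=(\widetilde{\mathbf H}+\tau_i\mathbf M)(\mathbf y_i-\widetilde{\mathbf y}_i). \tag{4.4}$$
Given $\mathbf G$ and the seed, $\mathbf Q\mathbf G'\mathbf Q\mathbf y_i$ is Gaussian with covariance at least $\|\mathbf Q\mathbf y_i\|^2\mathbf Q/n$. Its distance to any prescribed vector is at least $\|\mathbf Q\mathbf y_i\|/2$ with probability $1-o(1)$. The left-hand side of (4.4) then has norm at least $q\|\mathbf Q\mathbf y_i\|/2$.

Now take $n$ large, and fix an outcome in which all these events occur and the $o(1)$ terms in (4.1) and (4.3) have norm at most $\varepsilon$. The rest of the proof is deterministic. We write $u\approx u'$ for $\|u-u'\|\le K_0^C\varepsilon$. The numbers $s$, $T$, $1/q$, $1/h$, $1/\eta$ and $\|\mathbf y_i\|$ are all bounded by fixed powers of $K_0$.

With $\xi_i\equiv\mathbf V^{\mathrm T}\mathbf y_i$, we have shown that $\mathbf y_i\approx\mathbf V\xi_i$. Hence
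$$(\mathbf D+\tau_i\mathbf M-q\mathbf G)\mathbf V\xi_i\approx\mathbf M^{1/2}\mathbf b. \tag{4.5}$$

The $\xi_i$ turn out to be approximate eigenvectors of all the $W_j$. Fix $i$ and omit this index. Multiplying (4.5) by $\boldsymbol\Gamma^{\mathrm T}\boldsymbol\Pi_j$ and using (4.1) and (4.3) gives
$$(a_j+\tau m_j)W_j\xi-qW_jW\xi\approx q\mu_j\xi .$$
In terms of $u=(W-\lambda I)\xi$, this reads $W_j\xi\approx\lambda_j\xi+(\lambda_j/\mu_j)W_ju$. Summation over $j$ gives
$$u\approx\Big(\sum_j\frac{\lambda_j}{\mu_j}W_j\Big)u .$$
By (3.4) and (4.2), the matrix in parentheses has norm at most $\sqrt{1-h/2}$. So $u\approx0$, and
$$W\xi_i\approx\lambda(\tau_i)\xi_i,\qquad W_j\xi_i\approx\lambda_j(\tau_i)\xi_i. \tag{4.6}$$

We also need a quantitative form of their linear independence. Multiplication of (4.5) by $\mathbf e_l^{\mathrm T}$ gives
$$\mathbf e_l^{\mathrm T}\mathbf V\xi_i\approx\frac{\sqrt{m'_l/s}}{\omega_i+\tau_im_l'}=\frac1{\sqrt{sm_l'}}\cdot\frac1{\rho_l+\rho_i}\cdot\frac1{\omega_i}.$$
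The Cauchy matrix $[1/(\rho_l+\rho_i)]$ is positive definite. With $\gamma=\log(1+q\Delta/9)$, the diagonal entries of its inverse satisfy
$$2\rho_l\prod_{i\ne l}\left(\frac{\rho_l+\rho_i}{\rho_l-\rho_i}\right)^2\le2\rho_s\prod_{t\ge1}\coth^4(t\gamma/2)\le2\rho_se^{\pi^2/\gamma}.$$
Here we used (3.6) and $\int_0^\infty\log\coth(t/2)\,dt=\pi^2/4$. The norm of the inverse is at most its trace.

If the right-hand side of (3.2) is nonpositive, there is nothing to prove. Otherwise, with $C$ in (3.2) large enough, the errors $K_0^C\varepsilon$ are less than half the smallest singular value of the scaled Cauchy matrix. It follows that
$$\sigma_{\min}([\xi_1,\dots,\xi_s])\ge K_0^{-C}e^{-C/(q\Delta)}. \tag{4.7}$$

## 5 The cost of solving the shifted systems

Define
$$R\equiv(I-qW)^{-1},\qquad B\equiv(qI-W)R .$$
Then $\|R\|\le1/h$, and for any $\xi$ and $u=R\xi$,
$$\|\xi\|^2-\|B\xi\|^2=\zeta\,(\|u\|^2-\|Wu\|^2). \tag{5.1}$$
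Thus $B$ is an upper triangular contraction with diagonal entries $q$.

If all $\lambda(\tau_i)$ were equal to $q$, then $B$ would have $s$ singular values of order $\varepsilon$, and $\det B=q^N$ would give the result. However, the $\lambda(\tau_i)$ can differ from $q$ by much more than $\varepsilon$. This difference matters: a single Jordan block has arbitrarily many distinct approximate eigenvalues, which is what a multi-shift method exploits. We remove the difference by a strictly upper triangular correction, which leaves the determinant unchanged.

For $w\in\mathbb R^k$ let
$$U(w)\equiv\sum_{j=1}^k\frac{w_j}{q\mu_j}W_jR .$$
This matrix is strictly upper triangular. For $|w|\le C$, (4.6) gives
$$U(w)\xi_i\approx\frac1{\omega_i^2}\sum_{j=1}^k\frac{w_j}{1+\sigma_im_j}\,\xi_i. \tag{5.2}$$
We measure corrections in the norm
$$\|X\|_*\equiv\max\{\|X\|,\ \|X\|_F/\sqrt{hN}\},$$
for which $\|YX\|_*\le\|Y\|\,\|X\|_*$.

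From (4.2) we obtain
$$\sum_{j=0}^k\frac{\|W_ju-\mu_jWu\|^2}{\mu_j}=\sum_{j=0}^k\frac{\|W_ju\|^2}{\mu_j}-\|Wu\|^2\le\|u\|^2-\|Wu\|^2 .$$
Together with (5.1), this shows that
$$\sum_{j=1}^k\frac{\|W_jR\xi\|^2}{\mu_j}\le\frac2\zeta\left(\|\xi\|^2-\|B\xi\|^2\right)+\frac{2\eta}{h^2}\|\xi\|^2 .$$
For a unit vector, the right-hand side is at most $3/h$. For a coordinate vector it is at most $3$, because then $\|B\xi\|\ge q$. Since $\sum_jw_j^2/\mu_j\le|w|^2/\eta$, Cauchy–Schwarz gives
$$\|U(w)\|_*\le\frac{\sqrt3\,|w|}{q\delta h^2}. \tag{5.3}$$

To find the correction, consider the approximate eigenvalue $\beta=(q-\lambda)/\omega$ of $B$. Dividing (3.5) by $\omega^2$ gives
$$\beta=\chi+\frac{\lambda_0m_0\sigma}\omega,\qquad\chi\equiv\frac{q\eta}{\omega^2}-\left(1+\frac{q^2}\omega\right)\frac\psi\omega .$$
Multiply the term $\beta-\chi$ by $1=q\beta+\zeta/\omega$. The result is
$$\beta=\chi+q(\beta-\chi)\chi+q\lambda_0^2\frac{(m_0\sigma)^2}{\omega^2}+\zeta\lambda_0\frac{m_0\sigma}{\omega^2}. \tag{5.4}$$
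Every term on the right can now be reproduced by means of (3.7) and (5.2). Put
$$\begin{aligned}
X&\equiv q\eta\left[U(w^{(0)})-(I+q^2R)\,U(\nu)\right],\\
E&\equiv X+q(B-X)X+qW_0^2\,U(w^{(2)})+\zeta W_0\,U(w^{(1)}).
\end{aligned}$$
Then $X\xi_i\approx\chi(\tau_i)\xi_i$. By (5.4), the matrix $F\equiv B-E$ satisfies $F\xi_i\approx0$ for all $i$. In view of (4.7), $F$ has $s$ singular values that are at most
$$\varepsilon_1\equiv K_0^Ce^{C/(q\Delta)}\varepsilon .$$

The bounds (3.7) and (5.3), with $|\nu|=1$, give $\|X\|_*\le C\delta$ and then $\|E\|_*\le C\delta$. The matrix $E$ is strictly upper triangular, and $\|B-qI\|_F^2=\|B\|_F^2-q^2N\le\zeta N$. Hence
$$\det F=q^N,\qquad\|F\|_F^2\le q^2N+(1+C\delta)^2\zeta N\le N+C\delta\zeta N .$$
Apply $t\le e^{t-1}$ to the squares of the other $N-s$ singular values. This yields
$$q^{2N}\le\varepsilon_1^{2s}\exp(s+C\delta\zeta N).$$
Taking logarithms and using $\zeta\le2\log(1/q)$ proves Proposition 3.1. ∎

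The following form is more convenient when exact constants are not needed.

**Corollary 5.1.** *Let $\kappa,K\ge2$, and let the shifts satisfy (3.1) and $\tau_1\le K$. Their cost in the class $(\kappa,K)$ is at least*
$$c\,\min\left\{s\sqrt\kappa,\ \sqrt{K/T}\right\}\left(L-C\log(\kappa sT)-C/\Delta\right). \tag{5.5}$$

*Proof.* Given $\kappa'\ge2$, take $\delta=1/4$ and choose $q$ such that $\kappa_0=\kappa'$. Then $q\ge1/12$ and $h\asymp\log(1/q)\asymp1/\sqrt{\kappa'}$. For the first $s'$ shifts we have $K_0\le C_0\kappa's'^2T$, with $C_0$ absolute.

Let $x=\min\{s^2\kappa,K/(C_0T)\}$. If $x\ge2$, put
$$s'=\min\{s,\lfloor\sqrt{x/2}\rfloor\},\qquad\kappa'=\min\{\kappa,x/s'^2\}.$$
Then $2\le\kappa'\le\kappa$ and $x/4\le s'^2\kappa'\le x$. In particular $K_0\le K$, and (3.2) gives (5.5).

If $x<2$, then $K<2C_0T$, and a lower bound $c(L-\log K-C)$ suffices. Use Proposition 3.1 with the single shift zero, $T=1$, $q=1/20$ and $\delta=1/10$, so that $\kappa_0<4/3$. For a problem of that class, form
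$$\mathbf A'=(K/2+\tau_1)\mathbf P^{-1/2}\mathbf A\mathbf P^{-1/2}-\tau_1\mathbf I .$$
Its spectrum lies in $[K/2,K]$, so with preconditioner $(K/2)\mathbf I$ it has class $(2,K)$. Solving for the shift $\tau_1$, with right-hand side proportional to $\mathbf P^{-1/2}\mathbf b$, gives $\mathbf A^{-1}\mathbf b$ within $2K\varepsilon$. Now apply (3.2). ∎

*Proof of Theorem 1.1.* The upper bounds are in Section 2. Distinct shifts satisfy (3.1) for some $\Delta>0$, whose value does not matter as $\varepsilon\to0$.

For (b), take $T=1+\tau_s$, take $\delta$ small, and determine $q$ from $\kappa_0=\kappa$. As $\delta\to0$ we have $q\to q_\kappa$. So (3.2) gives the claim with $K_*=5/(\delta qh)^2$.

For (a), put $K_j=K/(1+\tau_j)$ for $j\ge1$. Let $j$ be the largest index with $j^2\kappa\le K_j$. Then $\Phi\le(2j+1)\sqrt\kappa$, and Corollary 5.1 for the first $j$ shifts gives the rate $cj\sqrt\kappa$. If there is no such index, then $\Phi\le\sqrt{K_1}<\sqrt\kappa$, and the first shift alone gives the rate $c\sqrt{K_1}$. ∎

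## 6 Regularization paths and matrix functions

It remains to prove the lower bounds in Theorem 1.2. We begin with an interval of shifts $[a,T]$. Let $\kappa,K\ge2$, and suppose that
$$\varepsilon\le\kappa^{-C_1},\qquad a\ge1,\qquad4a\le T\le\min\{K,\varepsilon^{-c_1}\}.$$
Take $\Delta=1/(c_1L)$, $s=\lfloor c_1L\log(T/(2a))\rfloor$ and $1+\tau_i=2a(1+\Delta)^{i-1}$. Choose first $c_1$ small and then $C_1$ large. Then $s\ge1$, the shifts lie in $[a,T]$ and satisfy (3.1), and the last factor in (5.5) is at least $L/2$. The cost of the interval is therefore at least
$$cL\,\min\left\{\sqrt\kappa\,L\log(T/a),\ \sqrt{K/T}\right\}. \tag{6.1}$$

For the path, take $a=1$ and $T=\max\{4,\min\{r,\varepsilon^{-c_1}\}\}$, where again $r=\sqrt{K/\kappa}/L$. Then (6.1) equals
$$c\sqrt\kappa L^2\min\{\log T,\ r/\sqrt T\}.$$
For $r<4$ the minimum is of order $r$. For $r\ge4$ it is $\log T$, since $r/\sqrt T\ge\sqrt T$. Both cases give (1.3), and only shifts in $[1,T]$ have been used.

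To treat single vectors, we show that a method for $f(\mathbf A)\mathbf b$ can be made to deliver part of a path. The next lemma is a symmetric variant of the familiar block matrix formula for Fréchet derivatives [9, Chapter 3]. We write $f[\cdot,\cdot]$ for the divided difference.

**Lemma 6.1.** *Let $f(x)=x^{-1/2}$ or $f(x)=e^{-x}$, with $\kappa,K,\varepsilon$ as in Theorem 1.2. Suppose that $N$ products give $f(\mathbf A)\mathbf b$ within $\varepsilon$ in the class $(\kappa,K)$, and let $2\le T\le\min\{K/2,\varepsilon^{-1/8}\}$. In the class $(\kappa/2,K/2)$, $N$ products then give $f[\mathbf A,x]\mathbf b$ within $C\varepsilon^{1/8}$ for all $x\in[1,T]$.*

*Proof.* Choose $J\le\varepsilon^{-1/4}$ points $x_j\in[1,T]$ such that every point of the interval is within $\varepsilon^{1/8}$ of one of them. Put
$$\mathbf A_0=\operatorname{diag}(\mathbf A,x_1\mathbf I,\dots,x_J\mathbf I),\qquad\widehat{\mathbf A}=\mathbf A_0+\sqrt\varepsilon\,(\mathbf Z+\sqrt J\,\mathbf I).$$
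Here $\mathbf Z$ has identity blocks in the positions $(0,j)$ and $(j,0)$ for $1\le j\le J$, and zeros elsewhere. Since $\|\mathbf Z\|=\sqrt J$, we have $\mathbf A_0\preceq\widehat{\mathbf A}\preceq2\mathbf A_0$. With preconditioner $\operatorname{diag}(\mathbf P,x_1\mathbf I,\dots,x_J\mathbf I)$, the matrix $\widehat{\mathbf A}$ thus has class $(\kappa,K)$. A product with it takes one product with $\mathbf A$.

Let $\widehat{\mathbf b}=(\mathbf b,\mathbf 0,\dots,\mathbf 0)$. Expand to first order about $\mathbf A_0$, using (2.2) or Duhamel's formula. Block $j\ge1$ of $f(\widehat{\mathbf A})\widehat{\mathbf b}$ equals $\sqrt\varepsilon\,f[\mathbf A,x_j]\mathbf b$, with a remainder of norm at most $C\varepsilon J$. This gives the values at the points $x_j$ within $C\varepsilon^{1/4}$. The other values follow because $|f''|\le1$ on $[1,\infty)$. ∎

For $f(x)=x^{-1/2}$ and $T\ge4$, the lemma provides
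$$\mathbf g(z)\equiv\mathbf A^{-1/2}(\mathbf A^{1/2}+z\mathbf I)^{-1}\mathbf b=-z\,f[\mathbf A,z^2]\mathbf b$$
within $C\varepsilon^{1/16}$ for $1\le z\le\sqrt T$. The function $\mathbf g$ is analytic and bounded by $\sqrt2$ in the sector $|\arg z|<3\pi/4$, and
$$\mathbf x^\tau=\operatorname{Re}\mathbf g(\mathrm i\sqrt\tau).$$
For $\tau\in[1,T]$, choose a segment $[t,2t]\subseteq[1,\sqrt T]$ containing $\sqrt\tau$, and apply (2.3). By scale invariance the exponent is absolute. We obtain all $\mathbf x^\tau$ with $\tau\in[1,T]$ within $\varepsilon'=\varepsilon^{c_2}$, for an absolute $c_2\le1/8$.

Now use the lower bound for the path with the parameters $(\kappa/2,K/2,\varepsilon')$. Its value of $T$ is permitted in Lemma 6.1, and the change of parameters alters (1.3) only by a constant factor. This proves Theorem 1.2(a).

For $f(x)=e^{-x}$, take $T=c_3L$. The function
$$\mathbf g(z)\equiv f[\mathbf A,z]\mathbf b=-\int_0^1e^{-\theta z}e^{-(1-\theta)\mathbf A}\mathbf b\,d\theta$$
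is bounded by $e^{2T}$ in the disc $|z|<2T$. Lemma 6.1 on $[T/2,T]$ and (2.3) give it within $C\varepsilon^ce^{2T}$ on $[-T,-T/4]$. Moreover,
$$\|\mathbf x^\tau+e^{-\tau}\mathbf g(-\tau)\|=e^{-\tau}\|(\mathbf A+\tau\mathbf I)^{-1}e^{-\mathbf A}\mathbf b\|\le e^{-\tau}.$$
For a small absolute $c_3$, we thus obtain all shifts in $[T/4,T]$ within $\varepsilon^{c_4}$, with $c_4>0$ absolute. By (6.1) this requires $cL\min\{\sqrt\kappa L,\sqrt{K/L}\}$ products, which proves Theorem 1.2(b). ∎

We close with a remark on the least squares form used in [6]. There $\mathbf A=\mathbf B^{\mathrm T}\mathbf B$ and $\mathbf b=\mathbf B^{\mathrm T}\mathbf d$, and a method multiplies by $\mathbf B$ and $\mathbf B^{\mathrm T}$ separately. For *deterministic* methods, rectangular $\mathbf B$ and $\|\mathbf d\|=2$, our lower bounds for shifted systems remain valid.

To see this, equip the pairs $(\alpha,\mathbf v)\in\mathbb R^{1+n}$ with the positive definite form $4\alpha^2+2\alpha\mathbf b^{\mathrm T}\mathbf v+\mathbf v^{\mathrm T}\mathbf A\mathbf v$. Build an isometry $(\alpha,\mathbf v)\mapsto\alpha\mathbf d+\mathbf B\mathbf v$ into $\mathbb R^{1+n+N}$ while the method runs. Extending it to a new $\mathbf v$ takes the one product $\mathbf A\mathbf v$. Choose each new direction of its range orthogonal to the earlier range and to all vectors submitted to $\mathbf B^{\mathrm T}$ so far. If $\mathbf z$ has projection $\alpha\mathbf d+\mathbf B\mathbf v$ on the current range, then $\mathbf B^{\mathrm T}\mathbf z=\alpha\mathbf b+\mathbf A\mathbf v$ is already known. The method is therefore simulated with at most $N$ products with $\mathbf A$. We have not proved the corresponding statement for randomized methods with access to the factors.
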